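# Short Proofs for the Inference of Stochastic Regular Grammars

Claude

*Autonomous unpublished manuscript*

Van der Mude and Walker showed that, under their Bayesian criterion, every best stochastic regular grammar for a finite data set can be reached from a grammar with one nonterminal by splitting repeatedly and then assigning weights. A short proof is given, in which the whole sequence of splits is written down by one formula. Their bound on the complexity of a best grammar is also proved, as are their theorems that, for suitable data, every best grammar misses the observed frequencies, and that, for suitable data, every best grammar is ambiguous. For the last of these, a divisibility argument replaces an enumeration of grammars.

## 1. INTRODUCTION

A grammar chosen to explain a sample of strings should be small, and it should make the sample probable. Horning (1969) combined these demands in a Bayesian score, and used the splitting of nonterminals to generate candidates. A search of this kind is reliable only if splitting cannot miss the grammars of highest score.

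Van der Mude and Walker (1978) supplied this guarantee for stochastic regular grammars. Their main result is that every best grammar arises by splitting a single universal grammar (their Theorems 2 and 5). They also bounded the complexity of a best grammar (Theorem 1 and Corollary 1). Finally, they showed that the search cannot be confined to grammars which reproduce the observed frequencies (Theorem 3), or to unambiguous grammars (Theorem 4). We know of no later proofs of these theorems, so our comparisons are with the original ones.

In this paper we prove all five theorems, under their original numbers and without added hypotheses. The original proof of Theorem 5 passes through seven lemmas, on the properties inherited by merges, the uniqueness of merges, and the grammars with one nonterminal. We need none of these lemmas. The $k$th grammar in the required sequence is obtained by writing $A_1$ for every nonterminal beyond $A_k$, and it remains only to check two identities. For Theorem 4, the original proof classifies the small unambiguous grammars and compares the scores of more than twenty of them. We evaluate one grammar, and use the fact that 11 is a prime greater than 10.

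Several ingredients are not new. The substitution of $A_1$ for the last nonterminal occurs in the proof of Lemma 5 of Van der Mude and Walker, and our proof of Theorem 2 is their deletion argument, shortened by the use of integer weights. Organizing regular inference by quotients of automata is standard, see Dupont *et al.* (1994), whose structural completeness corresponds to the deductive acceptability defined below. Stolcke and Omohundro (1993) use merging with a Bayesian score. Our proof of Theorem 1 is the familiar derivation of Gibbs' inequality from the inequality of the arithmetic and geometric means. That unambiguity restricts the prime factors of the values of a weighted automaton is known from the theory of Pólya series, see Bell and Smertnig (2021) and the work of Reutenauer described there. We apply this idea with a bound on the size of the primes. No result of any of these papers is assumed.

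Section 2 contains the definitions and Section 3 the proofs. In Section 4 we deduce the correctness of a search by splitting, and in Section 5 we comment on the scope of the arguments.

## 2. NOTATION AND DEFINITIONS

The notions are those of Van der Mude and Walker (1978), with probabilities recorded by their numerators.

DEFINITION. A *stochastic regular grammar* (SRG) $G$ has an ordered set of nonterminals $V_N=\langle A_1,\dots,A_N\rangle$, a start symbol $A_1$, and a finite set $P$ of *rules* of the forms $A_i\to aA_j$ and $A_i\to a$, where $a$ is a terminal. Each rule has a positive integer *weight*. For each $i$ there is at least one rule with $A_i$ on the left, and the weights of these rules have greatest common divisor 1. Their sum $d_i$ is the *index* of $A_i$, and such a rule of weight $c$ has *probability* $c/d_i$. The *complexity* $C(G)=\sum_i d_i$ is the total weight of all the rules. Terminals which occur in no rule are disregarded.

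DEFINITION. A *base grammar* is an SRG whose weights are all 1. The *base* of $G$ is the base grammar with the same rules as $G$.

DEFINITION. A *data set* $D=\{\langle\alpha_i,n_i\rangle\mid 1\le i\le m\}$ consists of $m\ge1$ distinct nonempty strings with positive integer multiplicities. We write $L(D)=\{\alpha_1,\dots,\alpha_m\}$, $n=\sum_i n_i$, and $f_i=n_i/n$.

DEFINITION. The probability of a derivation is the product of the probabilities of its steps, and $P(\alpha\mid G)$ is the sum of the probabilities of the derivations of $\alpha$. We put

$$P(D\mid G)=\prod_{i=1}^m P(\alpha_i\mid G)^{n_i},\qquad S(G)=2^{-C(G)}P(D\mid G).$$

A *best grammar* for $D$ is an SRG which maximizes the *score* $S$. We call $G$ *exact* for $D$ if $P(\alpha_i\mid G)=f_i$ for all $i$, and *ambiguous* if some string has more than one derivation.

DEFINITION. $G$ is *deductively acceptable* (DA) for $D$ if every string of $L(D)$ has a derivation in $G$, and every rule of $G$ occurs in a derivation of some string of $L(D)$.

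DEFINITION. The *tree grammar* $G_D$ has, for each $i$, a chain of rules which spells out $\alpha_i$ through new nonterminals, the chains sharing only $A_1$. The first rule of the $i$th chain has weight $n_i/\gcd(n_1,\dots,n_m)$, and the others have weight 1. Thus $G_D$ is exact.

DEFINITION. For a string $\alpha=a_1\cdots a_l$ let

$$U(\alpha)=\{A_1\to a_1A_1,\ \dots,\ A_1\to a_{l-1}A_1,\ A_1\to a_l\}.$$

The *universal grammar* $G_u$ is the base grammar with rule set $\bigcup_{\alpha\in L(D)}U(\alpha)$.

DEFINITION. For a rule $p$ over $V_k$, let $Q(p)$ consist of the rules obtained by changing some occurrences of $A_1$ in $p$, possibly none, to $A_{k+1}$. A base grammar on $V_{k+1}$ with rule set $R'$ is a *split* of a base grammar on $V_k$ with rule set $R$ if

(i) $R'$ meets $Q(p)$ for every $p\in R$, and

(ii) $R'\subseteq\bigcup_{p\in R}Q(p)$.

Since splitting is defined for base grammars, a statement that an SRG is obtainable by splitting refers to its base.

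DEFINITION. If $P(D\mid H)>0$, the *search limit* of $H$ is

$$\ell(H)=C(H)+\left\lfloor\log_2\frac{P(D\mid G_D)}{P(D\mid H)}\right\rfloor.$$

*Remark.* If $C(G)\le c$, then $G$ has at most $c$ nonterminals and at most $c$ rules, each of weight at most $c$. So there are only finitely many such grammars, up to a renaming of the terminals which do not occur in $D$. Such a renaming changes no $P(\alpha_i\mid G)$.

## 3. RESULTS ABOUT BEST GRAMMARS

We begin with the bound on complexity. A reader who wants only the splitting result may go directly to Theorems 2 and 5, whose proofs use nothing but the definitions.

THEOREM 1. *For every data set $D$ and SRG $G$ we have $P(D\mid G)\le P(D\mid G_D)$, with equality if and only if $G$ is exact.*

*Proof.* Start from $A_1$ and apply rules at random according to their probabilities. The process ends in $\alpha_i$ with probability $p_i=P(\alpha_i\mid G)$. These events are disjoint, so $\sum_i p_i\le1$. Now compare the geometric and arithmetic means of $n$ numbers, of which $n_i$ are $p_i/f_i$ for each $i$:

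$$\left(\frac{P(D\mid G)}{P(D\mid G_D)}\right)^{1/n}\le\frac1n\sum_i n_i\frac{p_i}{f_i}=\sum_i p_i\le1.$$

Equality holds throughout just when the numbers are equal and have mean 1, that is, when $p_i=f_i$ for all $i$. ∎

COROLLARY 1. *Every data set $D$ has a best grammar. If $\hat G$ is best and $P(D\mid H)>0$, then $C(\hat G)\le\ell(H)$. In particular, $C(\hat G)\le C(H)$ for every exact $H$, including $H=G_D$.*

*Proof.* If $S(G)\ge S(H)$, then Theorem 1 gives $2^{-C(G)}P(D\mid G_D)\ge2^{-C(H)}P(D\mid H)$. Taking logarithms, and recalling that $C(G)$ is an integer, we obtain $C(G)\le\ell(H)$. If $H$ is exact, then $\ell(H)=C(H)$. By the remark in Section 2, only finitely many values of the score are therefore at least $S(G_D)$, so the maximum is attained. ∎

Next we show that a best grammar has no idle rules.

THEOREM 2. *Every best grammar for a data set $D$ is DA for $D$.*

*Proof.* Let $G$ be best. Since $S(G)\ge S(G_D)>0$, every string of $L(D)$ has a derivation. Keep only the rules and symbols which occur in derivations of these strings, and divide the remaining weights at each nonterminal by their greatest common divisor. The result is an SRG, since a nonterminal which occurs in a derivation is rewritten in it.

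Every derivation of a string of $L(D)$ survives. No surviving rule loses probability, since deletion can only lower its denominator and division changes no ratio. So $P(D\mid G)$ does not fall. If any rule had been deleted, the total weight would have fallen and the score would have risen, which is impossible. ∎

The next two theorems exclude two natural restrictions of the search. For the first we keep the data set of Van der Mude and Walker, but we do not need to find its best grammars.

THEOREM 3. *There is a data set $D$ for which every best grammar $\hat G$ has $P(D\mid\hat G)<P(D\mid G_D)$.*

*Proof.* Let $D=\{\langle a,2\rangle,\langle aa,1\rangle\}$, and let $G$ be exact. The rule $A_1\to a$ has probability $2/3$, so $d_1\ge3$. If $A_1$ were the only nonterminal, then $G$ would contain $A_1\to aA_1$ and generate $aaa$, although $a$ and $aa$ already have total probability 1. Hence $C(G)\ge4$, and

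$$S(G)\le\frac1{16}\cdot\frac4{27}=\frac1{108}<\frac1{64}=S(G_u).$$

So no best grammar is exact, and Theorem 1 applies. ∎

For the second we use a grammar in which the probability of a string has a prime numerator greater than the complexity.

EXAMPLE 1. Let $H$ be the base grammar with the rules

$$A_i\to a\quad(1\le i\le4),\qquad A_i\to aA_j\quad(1\le i<j\le4).$$

The indices are $4,3,2,1$, so $C(H)=10$, and

$$\begin{aligned}
P(a\mid H)&=\tfrac14=\tfrac6{24}, & P(a^2\mid H)&=\tfrac14\left(\tfrac13+\tfrac12+1\right)=\tfrac{11}{24},\\
P(a^3\mid H)&=\tfrac14\left(\tfrac16+\tfrac13+\tfrac12\right)=\tfrac6{24},\qquad & P(a^4\mid H)&=\tfrac14\cdot\tfrac13\cdot\tfrac12=\tfrac1{24}.
\end{aligned}$$

Thus, for every integer $t\ge1$, $H$ is exact for

$$D_t=\{\langle a,6t\rangle,\langle a^2,11t\rangle,\langle a^3,6t\rangle,\langle a^4,t\rangle\}.$$

THEOREM 4. *There is a data set for which every best grammar is ambiguous. In fact $D_t$ has this property for all sufficiently large $t$.*

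*Proof.* By Corollary 1, a best grammar for $D_t$ has complexity at most 10. For the data set $D_t$ and any $G$,

$$\frac{S(G)}{S(H)}\le2^{10}\left(\frac{P(D_1\mid G)}{P(D_1\mid H)}\right)^t.$$

If $G$ is not exact, the ratio in parentheses is less than 1, by Theorem 1. It takes only finitely many values on the grammars of complexity at most 10. So for large $t$ every best grammar $\hat G$ is exact, and in particular $P(aa\mid\hat G)=11/24$.

Suppose that $aa$ had just one derivation in $\hat G$, with steps of probabilities $c/d$ and $c'/d'$, where $c$ and $c'$ are the weights. Then $24cc'=11dd'$, so 11 would divide $c$ or $c'$. But $1\le c,c'\le C(\hat G)\le10$. ∎

We now come to splitting.

*Notation.* For $k\ge1$, let $\pi_k$ be the map on rules which replaces every $A_j$ with $j>k$ by $A_1$.

THEOREM 5. *Let $G$ be DA for a data set $D$, with $N$ nonterminals and rule set $P$. For $1\le k\le N$, let $G_k$ be the base grammar on $V_k$ with rule set $\pi_k(P)$. Then $G_1=G_u$, $G_{k+1}$ is a split of $G_k$ for $1\le k<N$, and $G_N$ is the base of $G$.*

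*Proof.* Each of $A_1,\dots,A_k$ is the left side of a rule in $\pi_k(P)$, so $G_k$ is indeed a base grammar. Also $\pi_N(P)=P$.

For rules $p$ over $V_k$ and $q$ over $V_{k+1}$, we have $q\in Q(p)$ exactly when $\pi_k(q)=p$. Conditions (i) and (ii) for a split are therefore the two inclusions in the equation

$$R=\pi_k(R').\tag{1}$$

Since $\pi_k(P)=\pi_k(\pi_{k+1}(P))$, the grammar $G_{k+1}$ is a split of $G_k$.

Finally, $\pi_1$ maps the rules of any derivation of a string $\alpha$ onto $U(\alpha)$. As $G$ is DA, every $\alpha\in L(D)$ has a derivation, and the derivations of these strings together use all of $P$. Hence $\pi_1(P)=\bigcup_{\alpha\in L(D)}U(\alpha)$, that is, $G_1=G_u$. ∎

Theorems 2 and 5, with Corollary 1, give the main result.

COROLLARY 2. *For every data set $D$, every best grammar is obtained from $G_u$ by $N-1$ splits, where $N$ is its number of nonterminals, followed by an assignment of weights whose total is at most $C(G_D)$.*

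## 4. A GRAMMAR CONSTRUCTION PROCEDURE

The program COGRAM of Van der Mude and Walker discards the splits which are not DA, and limits its search by complexity. Three properties of the sequence in Theorem 5 justify a search of this kind.

*Property 1.* It is the only sequence of splits from $G_u$ to the base of $G$. Indeed, by (1), each term is determined by the next.

*Property 2.* Each $G_k$ is DA. Indeed, $\pi_k$ carries a derivation in $G$ to a derivation of the same string in $G_k$, and the images of the derivations of the strings of $L(D)$ use all of $\pi_k(P)$.

*Property 3.* $C(G_1)\le\dots\le C(G_N)\le C(G)$. Indeed, the complexity of a base grammar is its number of rules, and $\pi_k$ cannot increase this number.

The search may be stated as follows. Set $B=C(G_D)$, and let level 1 consist of $G_u$. For each grammar on level $k$, compute the score of every SRG $G$ with that base and with $C(G)\le B$, replacing $B$ by $\ell(G)$ whenever this is smaller. Let level $k+1$ consist of those splits of the grammars on level $k$ which are DA and have at most $B$ rules. Stop at the first empty level, and return the grammars of highest score.

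Each level is finite, and a grammar on level $k$ has at least $k$ rules, so the search stops. Let $\hat G$ be any best grammar. By Corollary 1, $B\ge C(\hat G)$ at all times. By Theorems 2 and 5 and Properties 2 and 3, no term of the sequence leading to the base of $\hat G$ is discarded. So $\hat G$ is scored, and the search returns precisely the best grammars.

## 5. CONCLUSIONS

The splitting theorem rests on two facts: a split is undone by a substitution, and substituting $A_1$ for every nonterminal in a DA grammar leaves the universal grammar. The score enters only through Theorem 2. Consequently, every best grammar is still obtainable by splitting if $2^{-C(G)}$ is replaced by any positive, strictly decreasing function of $C(G)$.

The shorter proof of Theorem 4 has a price in the size of its example. Like the original example it uses a single terminal, but it requires large multiplicities, whereas the enumeration of Van der Mude and Walker applies to a sample of nine observations. We make no claim to have reduced the running time of their search.
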